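# Time-In-Range Analyses without Positivity: A Sharp Condition for Root-n Inference and Minimax Rates for Inpatient Continuous Glucose Monitoring

Claude

*Autonomous unpublished manuscript*

**Summary.** Time in range (TIR) is the main summary of continuous glucose monitoring (CGM). In hospitals, CGM records are interrupted by gaps and cut short by informative discharge. Yu, Umpierrez and Peng (2024) proposed a weighted estimator of mean TIR and proved it asymptotically normal when every observation probability is bounded away from zero. We remove this positivity condition. The relevant quantity is a patient's inverse probability weight averaged over time, which we call the load. For a class of gap patterns containing all those allowed before, we prove that the estimator is root-n normal for every glucose law if and only if the load has a finite second moment. When that moment is infinite, no estimator is root-n consistent for every glucose law, and the same untrimmed estimator attains the minimax rate. These results allow weights estimated from a Cox model with rough time-dependent covariates and an infinite cumulative hazard. For arbitrary missingness designs on a grid, we determine the minimax risk up to absolute constants at every sample size, and attain it by balancing the loads.

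**Key words:** Continuous glucose monitoring; Cox model; Functional data; Minimax rate; Positivity; Time in range.

## 1. Introduction

A continuous glucose monitor takes a reading every few minutes. Clinical studies summarize these readings by the time in range, the fraction of a time window during which glucose lies in a target set. For hospitalized patients the window is often incompletely observed. Sensors fail or are removed, and monitoring ends at discharge, whose timing may depend on earlier glucose values.

Yu, Umpierrez and Peng (2024) estimated mean TIR by applying inverse probability of censoring weights (Robins and Rotnitzky, 1992) at each time and averaging over time. They proved asymptotic normality under three conditions:

- (C1) the covariates are bounded and have bounded variation;
- (C2) the probability of a reading, and every patient's probability of remaining in hospital, are bounded away from zero;
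- (C3) the fitted discharge probabilities have a uniform linear expansion.

The estimator has since been used for TIR prediction (Yu, Umpierrez and Peng, 2026).

Condition (C2) is hard to justify for inpatients. The application of Yu et al. (2024) uses windows of up to nine days, whereas median follow-up is under four days. One may also doubt that it is needed, since times at which few patients remain can make up a small part of the window.

Earlier work does not settle this question. Kraus (2019), for partially observed curves, and Maltzahn, Lukáts and Røysland (2026), for occupation probabilities, also keep observation probabilities away from zero. Tenkorang, Duah and Nyarko (2026) avoid such a bound by reweighting the target population. Limit theorems up to the end of follow-up are known for Kaplan–Meier functionals (Gill, 1983; Ying, 1989; Stute, 1995; Tian et al., 2020), but they concern a single independently censored event time. The expansion of the Breslow estimator by Lopuhaä and Nane (2013) stops short of the end of follow-up. Small observation probabilities are well understood when each subject has one outcome (Khan and Tamer, 2010; Ma and Wang, 2020; Dorn, 2025). The closest minimax result is that of Ma et al. (2022) for bandits, which corresponds to one reading per patient.

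In this work, we replace (C2) by a moment condition, show that it is necessary, and find the optimal rate when it fails. We allow many dependent readings per patient, both kinds of missingness, and an estimated discharge model. For the Cox model we need neither (C3) nor bounded variation. The main tool is an expansion whose remainder is controlled even where only a few patients are at risk.

Section 2 describes the estimators. Section 3 states the theory and discusses inference. Section 4 gives examples, and Section 5 contains remarks. Proofs are in Web Appendix A.

## 2. The Proposed Method

### 2.1 Data and notation

Let $\mathcal T\subset[0,\tau]$ be the set of reading times and $\nu$ a probability measure on it. This covers both a grid and an interval with normalized Lebesgue measure. All processes are jointly measurable. For a glucose trajectory $Y$ and a range $G$, neither empty nor the whole line, put
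$$
V(t)=I\{Y(t)\in G\},\qquad p_G(t)=EV(t),\qquad U(t)=V(t)-p_G(t).
$$
The mean TIR is $\mu_W=\int p_G\,d\nu$.

Let $C$ be the discharge time and $Z$ a covariate process on $[0,\tau]$, which may include summaries of past glucose. Let $\delta^*(t)$ indicate that there is no gap at $t$, and put $\delta(t)=\delta^*(t)I(t\le C)$. We observe $n$ independent copies of $O=(C,\delta,\delta Y,Z)$. Our estimators use $Z$ only up to discharge. We use the missingness assumptions of Yu et al. (2024), stated for whole paths:

(M1) $\delta^*$ is independent of $(Y,Z,C)$.

(M2) $C$ is independent of $Y$ given $Z$, and $p_C(t)=\Pr(C\ge t\mid Z)$ depends only on the history of $Z$ up to $t$.

We call the law of $(\delta^*,Z,C)$ the *design*, and the conditional law of $Y$ given $Z$ the *glucose law*. We write $\mathbb P_n$ for a sample average and $\|X\|_q=(E|X|^q)^{1/q}$.

### 2.2 Estimation of mean TIR

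The estimator of Yu et al. (2024) is
$$
\hat\mu_W=\int\hat p_G\,d\nu,\qquad
\hat p_G(t)=\frac{\sum_i\delta_i(t)V_i(t)/\hat p_{C,i}(t)}{\sum_i\delta_i(t)/\hat p_{C,i}(t)}. \tag{1}
$$
We set $\hat p_G(t)=1/2$ if there is no reading at $t$. Their main model for discharge is the Cox model
$$
p_C(t)=\exp\Big\{-\int_0^t h\,d\Lambda_0\Big\},\qquad h(u)=\exp\{\beta_0^\top Z(u)\}. \tag{2}
$$
In that case $\hat p_{C,i}$ is obtained by inserting the partial likelihood estimator $\hat\beta$ and the Breslow estimator, both computed from the discharges in $[0,\tau]$.

Define the observation probability, the weight and the *load* by
$$
\pi(t)=E\{\delta^*(t)\}\,p_C(t),\qquad w(t)=\delta(t)/\pi(t),\qquad L=\int w\,d\nu .
$$
If $\pi>0$, then $E\{w(t)\mid Y,Z\}=1$ and $EL=1$. Our bounds involve two quantities:
$$
r_n(L)=\inf_{\lambda>0}\big\{E(L-\lambda)_+ + n^{-1/2}\|L\wedge\lambda\|_2\big\},
$$
$$
b_n=\int d_n\,d\nu,\qquad\text{where}\quad d_n(t)=E\min\Big\{1,\frac1{n\pi(t)}\Big\}.
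$$
The first measures the tail of the load. The second measures the part of the window where readings are scarce.

### 2.3 Load-balanced estimation

With very irregular gaps, (1) may put too much weight on a few patients. Suppose that $\mathcal T=\{t_1<\dots<t_K\}$, with masses $\nu_j>0$. At each time we give the new weight to the observed patients whose load so far is smallest. Starting from $L_0^\circ=0$, define a level $m_j=m_j(Z)$ and a new load by
$$
E\{\delta(t_j)(m_j-L^\circ_{j-1})_+\mid Z\}=\nu_j,\qquad L^\circ_j=\max\{L^\circ_{j-1},\,\delta(t_j)m_j\}. \tag{3}
$$
If $\pi(t_j)>0$, the conditional expectation is continuous in $m_j$, zero at zero, unbounded, and strictly increasing once positive. So $m_j$ is unique. On $\{\delta(t_j)=1\}$ we have $L^\circ_{j-1}=\max_{l<j}\delta^*(t_l)m_l$. By induction, $m_j$ depends on $Z$ only through $p_C(t_1),\dots,p_C(t_j)$. For a known design, put $L^\circ=L^\circ_K$ and
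$$
\hat\mu_W^\circ=\mathbb P_n\sum_j(L^\circ_j-L^\circ_{j-1})V(t_j).
$$

For an unknown design, run (3) with $\mathbb P_n$ in place of $E(\cdot\mid Z)$, using one level $\hat m_j$ for all patients. Skip the times with no reading, and let $\nu_0$ be their total mass. Call the resulting loads $\hat L_j$, and put $\hat L=\hat L_K$. Let $\rho$ be the density of the conditional law of $C\wedge\tau$ given $Z$ with respect to its marginal law. Thus $1/\rho$ is the usual stabilized weight, and $\rho=1$ for non-informative discharge. Given an estimate $\hat\rho$, define
$$
\hat\mu^{\rm bal}_W=\frac{\nu_0}2+\mathbb P_n\Big\{\hat\rho^{-1}\sum_j(\hat L_j-\hat L_{j-1})V(t_j)\Big\},\qquad
\hat r=\nu_0+(\mathbb P_n\hat L^2/n)^{1/2}.
$$

*Remark 1.* Rule (3) is the fractional, or water-filling, form of greedy online load balancing (Awerbuch et al., 1995). Its running maximum resembles the representation of Bank and El Karoui (2004). Choosing linear weights for their worst-case risk is an established idea; see Donoho (1994) and, for randomly observed subsets, Chen, Valiant and Valiant (2020).

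## 3. Asymptotic Theory and Inference

We assume (M1) and (M2) throughout, and use the following regularity conditions.

(A1) Almost surely, $\pi(t)>0$ for all $t\in\mathcal T$.

(A2) Model (2) holds with $\Lambda_0:[0,\tau]\to[0,\infty]$ continuous and $\Lambda_0(0)=0$. For a constant $B$, we have $\sup_u\|Z(u)\|\le B$ and $\|\beta_0\|\le B$. The information matrix $\mathcal I$, defined below, has eigenvalues at least $1/B$.

Other discharge models, $p_C(t)=\Psi(Z,t\mid\theta_0)$ with $\hat p_{C,i}(t)=\Psi(Z_i,t\mid\hat\theta)$, are covered by an alternative to (A2).

(A2′) There are a measurable $\chi(z,t)\ge1$ with $E\int\chi(Z,t)^4d\nu<\infty$, and a jointly measurable Donsker class of mean-zero functions $\xi(z,t,\cdot)$, such that
$$
\sup_{z,t}\ n^{1/2}\Big|\frac1{\chi(z,t)}\log\frac{\Psi(z,t\mid\theta_0)}{\Psi(z,t\mid\hat\theta)}-\mathbb P_n\xi(z,t,O)\Big|\to_p0 .
$$
Here $t\in\mathcal T$, and $z$ ranges over a set that carries the law of $Z$.

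(A3) There are a constant $\kappa\ge1$ and a function $w^*$ of $(\delta^*,Z,C)$ such that $\sup_tw(t)\le w^*$ and $\Pr(w^*\ge x\mid Z)\le\kappa/x$ for all $x>0$.

Condition (A1) only ensures identification. Condition (A3) restricts the gaps. If $E\delta^*(t)\ge c>0$ for all $t$, as (C2) implies, then (A3) holds for *every* discharge mechanism. Indeed, one can take $w^*=1/\{c\,p_C(C\wedge\tau)\}$ and $\kappa=1/c$, because $\Pr\{p_C(C\wedge\tau)\le x\mid Z\}\le x$.

Under (A2), put
$$
R(u)=I(C\ge u),\qquad N(u)=I(C\le u),\qquad M(u)=N(u)-\int_0^uRh\,d\Lambda_0,
$$
$$
S(u)=ER(u),\qquad s(u)=E\{R(u)h(u)\},\qquad \bar z(u)=E\{R(u)h(u)Z(u)\}/s(u).
$$
Integrals in $u$ are restricted to $\{S>0\}$. Let
$$
\ell=\int_0^\tau(Z-\bar z)\,dM,\quad \mathcal I=E\ell\ell^\top,\quad J(t)=\int_0^t(Z-\bar z)h\,d\Lambda_0,\quad\gamma(t)=E\{U(t)J(t)\},
$$
$$
\phi(t)=w(t)U(t)+\int_0^t\frac{E\{U(t)h(u)\}}{s(u)}\,dM(u)+\gamma(t)^\top\mathcal I^{-1}\ell .
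$$
Finally, put $\tau_n=\max\{t\le\tau:nS(t)\ge1\}$ and $\varphi_n=\int_{t\le\tau_n}\phi\,d\nu$.

**Theorem 1.** *Under (A1) and (A2),*
$$
\int\big|\hat p_G(t)-p_G(t)-I(t\le\tau_n)\mathbb P_n\phi(t)\big|\,\nu(dt)=O_p(b_n+n^{-1}\log^2n), \tag{4}
$$
$$
\hat\mu_W-\mu_W=O_p\{r_n(L)+b_n\}. \tag{5}
$$
*The law of the data and $\nu$ may change with $n$, provided that $B$ and the dimension of $Z$ are fixed. For a fixed law and $\nu$, (5) also holds with (A2′) in place of (A2), and $r_n(L)+b_n\to0$. Under (A3), $b_n\le(2\kappa)^{1/2}r_n(L)$.*

**Theorem 2.** *Assume (A1).*

*(i) Fix the law and $\nu$, and assume (A2) or (A2′). Suppose that $EL^2<\infty$, and that either (A3) holds or $b_n=o(n^{-1/2})$. Then there is a mean-zero, square-integrable $\varphi$ with*
$$
n^{1/2}(\hat\mu_W-\mu_W)=n^{1/2}\mathbb P_n\varphi+o_p(1)\to_dN(0,\sigma_W^2),\qquad\sigma_W^2=E\varphi^2 .
$$
*Under (A2), $\varphi$ is the mean-square limit of $\varphi_n$. Under (A2′), it is given in (S11).*

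*(ii) Let the law and $\nu$ change with $n$, with (A2) and (A3) holding for fixed $B$, $\kappa$ and dimension. Suppose that $\sigma_n^2=E\varphi_n^2$ satisfies $\liminf\sigma_n^2/EL^2>0$, and that*
$$
\|(L-\lambda_n)_+\|_2=o(\|L\|_2)\quad\text{for some}\quad\lambda_n=o(n^{1/2}\|L\|_2). \tag{6}
$$
*Then $n^{1/2}(\hat\mu_W-\mu_W)/\sigma_n\to_dN(0,1)$.*

Part (i) contains Theorem 2 of Yu et al. (2024). Their (C2) makes $w$ bounded, so $L$ is bounded and $b_n=O(1/n)$. Their (C2) and (C3) give (A2′) with $\chi=1$, by a Taylor expansion of the logarithm. Part (ii) allows growing grids and rates slower than root-n.

The next theorem shows that neither the rate nor the moment condition can be improved. From here on, suprema are over glucose laws with the design held fixed. The competing estimator $\tilde\mu$ may depend on the design.

**Theorem 3.** *Assume (A1) and (A3). For every $n$ and every estimator $\tilde\mu$,*
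$$
\sup\Pr\{|\tilde\mu-\mu_W|\ge r_n(L)/(108\kappa)\}\ge1/4 .
$$
*If also (A2) or (A2′) holds for every glucose law, then the following are equivalent:*

*(a) $EL^2<\infty$.*

*(b) For every glucose law, $n^{1/2}(\hat\mu_W-\mu_W)$ has a centered, possibly degenerate, normal limit.*

*(c) Some sequence of estimators has error $O_p(n^{-1/2})$ under every glucose law.*

In particular, under (A1)–(A3) the estimator (1) is minimax rate optimal for each design, with no trimming or tuning. Our last theorem drops (A3). Let $\mathcal G$ denote the observed patterns $(\delta_i,C_i\wedge\tau)_{i\le n}$.

**Theorem 4.** *Let $\mathcal T$ be any finite grid.*

*(i) For every design satisfying (A1) and every $n$,*
$$
\frac{r_n(L^\circ)}{432}\le\inf_{\tilde\mu}\sup E|\tilde\mu-\mu_W|\le\sup E|\hat\mu^\circ_W-\mu_W|\le2r_n(L^\circ).
$$

*(ii) For every value of $\mathcal G$ and every estimator,*
$$
\sup\Pr(|\tilde\mu-\mu_W|\ge\hat r/46\mid\mathcal G)\ge1/4 .
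$$
*Suppose that the density $\rho$ is everywhere at least $\rho_0>0$. If $\hat\rho=\rho$, then*
$$
\sup E(|\hat\mu_W^{\rm bal}-\mu_W|\mid\mathcal G)\le\rho_0^{-1/2}\,\hat r .
$$
*If $\max_i|\hat\rho_i^{-1}-\rho_i^{-1}|=O_p(n^{-1/2})$, then $\hat\mu_W^{\rm bal}-\mu_W=O_p(\hat r)$, even if the grid and the gap law change with $n$.*

Proofs of Theorems 1–4 are in Web Appendix A.

When $\sigma_W>0$, Theorem 2(i) justifies the classical method of random groups. Split the patients into a fixed number $D\ge2$ of equal groups and compute (1) in each, refitting the discharge model. Let $\hat s$ be the standard deviation of the $D$ estimates. They are independent and asymptotically normal, and their average is $\hat\mu_W+o_p(n^{-1/2})$ by asymptotic linearity. Hence $\hat\mu_W\pm t_{D-1,1-\alpha/2}\,\hat s/D^{1/2}$ has limiting coverage $1-\alpha$. Subsampling (Politis and Romano, 1994) consistently estimates the limit law, and so gives $\sigma_W$ through its interquartile range. Wald tests for comparing groups therefore remain available.

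For non-informative discharge, the terms of $\hat\mu_W^{\rm bal}$ are independent given $\mathcal G$, and its conditional bias is at most $\nu_0/2$. By Hoeffding's inequality,
$$
\hat\mu_W^{\rm bal}\pm\Big[\nu_0/2+\{\log(2/\alpha)\,\mathbb P_n\hat L^2/(2n)\}^{1/2}\Big]
$$
has conditional coverage at least $1-\alpha$ for every $n$ and every gap pattern.

## 4. Examples

### 4.1 No patient completes the window

Let $\nu$ be uniform on $[0,\tau)$ and $E\delta^*(t)\ge c>0$. Put $\bar L=\int R(t)/p_C(t)\,\nu(dt)$. Then $E(L\mid Z,C)=\bar L$ and $L\le\bar L/c$. Also $E\bar L^2=\iint E\{1/p_C(u\wedge t)\}\,\nu(du)\nu(dt)$. So condition (a) of Theorem 3 becomes
$$
\int_0^\tau(\tau-t)\,E\{1/p_C(t)\}\,dt<\infty .
$$

For instance, take $\tau=1$, no gaps, a binary covariate and $\Lambda_0(t)=-\log(1-t)$. Then $p_C(t)=(1-t)^h$, so everyone is discharged before $\tau$ and (C2) fails. Let $a$ be the larger value of $h$. For $a>1$, $\Pr(L>x)$ has order $x^{-a/(a-1)}$. The minimax rate, attained by $\hat\mu_W$, is therefore
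$$
n^{-1/2}\ \ (a<2),\qquad(n^{-1}\log n)^{1/2}\ \ (a=2),\qquad n^{-1/a}\ \ (a>2).
$$

### 4.2 An unbounded covariate on a fixed grid

Let $p_C(t)=\exp(-te^{\theta_0Z})$, where $Z$ is a scalar with all exponential moments. Let $\hat\theta$ be an asymptotically linear estimator computed from the $(C_i,Z_i)$. A Taylor expansion gives (A2′) with $\chi=e^{c|z|}$, for any $c>|\theta_0|$. Condition (C2) fails whenever $\theta_0Z$ is unbounded above. Under (A1), root-n estimation for all glucose laws is possible exactly when $E\exp(t_Ke^{\theta_0Z})<\infty$.

### 4.3 Fragmented records

Take $K\ge2$ equally weighted times and no discharge. Suppose that a patient has a complete record with probability $1/K$, and otherwise one uniformly placed reading. Then $EL^2\ge K/4$. If $V$ is constant in time with mean $1/2$, estimator (1) has asymptotic variance $EL^2/4\ge K/16$.

Now use only the single readings, averaging them at each time and then over time. As $n\to\infty$, the conditional variance of this estimator is $O(1/n)$, with a constant free of $K$ and of the glucose law. By the lower bound in Theorem 4(ii), the same is true of $\hat r^2$. So balancing reduces the error by a factor of order $K^{1/2}$.

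Some term like $b_n$ in (5) is unavoidable when the gap law is unknown. The argument is that of Robins and Ritov (1997). Give each patient one reading, let $K$ be even, and compare two scenarios.

1. The reading is uniformly placed, and $V$ is constant in time with mean $3/4$. Here $\mu_W=3/4$.
2. A random half of the grid is sampled three times as often as the other half, and glucose is in range exactly on that half. Here $\mu_W=1/2$.

In both cases $L\le2$, so $r_n(L)\le2n^{-1/2}$. In both, the observed indicators are independent with mean $3/4$. Given the indicators and the absence of repeated times, the reading times form a uniform tuple of distinct points. Repeats have probability $O(n^2/K)$. Hence no estimator can separate the two scenarios when $K/n^2\to\infty$.

## 5. Remarks

Our lower bounds concern the worst glucose law given the covariates. Smoothness of $p_G$, or a known functional relation between $Z$ and $Y$, may permit faster rates. The optimality statements concern rates and absolute constants, and we do not claim semiparametric efficiency. Expansion (4) is in an integrated norm because uniform consistency fails in Section 4.1, where a final stretch of the window has no readings.

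Two questions remain open. One is to construct confidence intervals from (1) when $EL^2=\infty$. The other is to find the best estimator for an unknown design when (A3) fails and $\rho$ is also not bounded below. We report no simulations or data analysis.

## Web Appendix A: Proofs

We write $\lesssim$ for an inequality up to a constant depending only on $B$ and the dimension of $Z$. In bounds involving $\log n$, we take $n\ge2$.

### A.1 Preliminaries

Clipping $X$ at $\pm\lambda$ shows that, for any nonnegative integrable $L$,
$$
E|(\mathbb P_n-E)X|\le2r_n(L)\quad\text{whenever }|X|\le L. \tag{S1}
$$
The functional $r_n$ is monotone in $L$, and $n^{-1/2}EL\le r_n(L)\le n^{-1/2}\|L\|_2$. For a fixed law, dominated convergence gives $r_n(L)\to0$ and $b_n\to0$. For each $\lambda_0$,
$$
n^{1/2}r_n(L)\ge\min\{n^{1/2}E(L-\lambda_0)_+,\ \|L\wedge\lambda_0\|_2\}.
$$
Hence $n^{1/2}r_n(L)\to\infty$ if $EL^2=\infty$.

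For fixed $t$, write $d=d_n(t)$, $w=w(t)$ and $\bar w=wI(w\le n)$. Then $1/n\le d\le1$ and
$$
E(w-\bar w)\le d,\qquad E\bar w^2\le nd,\qquad\min[1,\{nS(t)\}^{-1}]\le2d. \tag{S2}
$$
The last bound follows from Jensen's inequality: $d\ge E\{1+n\pi(t)\}^{-1}\ge\{1+nS(t)\}^{-1}$.

**Lemma 1.** *Under (A3), $b_n\le(2\kappa)^{1/2}r_n(L)$. If (6) also holds, then $b_n=o(n^{-1/2}\|L\|_2)$.*

*Proof.* Put $Q=\min(1,w^*/n)$. Then $b_n=E\int w\min(1,w/n)\,d\nu\le E(LQ)$. Since $\Pr(Q>x)\le\kappa/(nx)$, we have $E\{Q^2I(Q\le y)\}\le2\kappa y/n$. Taking $y=1$ gives
$$
E(LQ)\le E(L-\lambda)_++(2\kappa/n)^{1/2}\|L\wedge\lambda\|_2,
$$
which proves the first claim. For any $y\in(0,1)$,
$$
E(LQ)\le(2\kappa/n)^{1/2}\|(L-\lambda_n)_+\|_2+(2\kappa y/n)^{1/2}\|L\|_2+\kappa\lambda_n/(ny).
$$
Divide by $n^{-1/2}\|L\|_2$, let $n\to\infty$, and then let $y\to0$. ∎

Call a variable *$d$-small* if it equals $X+X'$ with $EX^2\lesssim d$ and $E|X'|\lesssim d$. By (S2), $(\mathbb P_n-E)(wf)$ is $d$-small whenever $|f|\le1$.

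**Lemma 2.** *Suppose that $|D|\le1$ and $DT_1=T_2$, where $T_1-1$ and $T_2$ are $d$-small. Then $ED^2\lesssim d$ and $E|D-T_2|\lesssim d$.*

*Proof.* We have $D=T_2+D(1-T_1)$. So $|D|\le\min(1,X+X')$ for nonnegative $X,X'$ with $EX^2\lesssim d$ and $EX'\lesssim d$. Hence $D^2\le2X^2+2X'$, which gives the first bound. Next write $1-T_1=X_1+X_1'$ as in the definition. Then $E|D(1-T_1)|\le\|D\|_2\|X_1\|_2+E|X_1'|\lesssim d$. ∎

### A.2 Proof of Theorem 1 under (A2)

We use the filtration that contains all paths $(Y_j,Z_j,\delta_j^*)$ at time zero and reveals discharges as they occur. The $M_j$ are orthogonal square-integrable martingales. The ratio $h$ is bounded above and below, so $S\lesssim s\lesssim S$. Since $dS=-s\,d\Lambda_0$, writing $n_u=nS(u)$ gives
$$
\int_0^tn_u^{-x}\,d\Lambda_0(u)\lesssim n_t^{-x}\quad(x=\tfrac12,1,2),\qquad\Lambda_0(\tau_n)\lesssim\log n. \tag{S3}
$$

*Step 1: risk sets.* Keep patient $i$ in the risk set, and put
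$$
A_i=h_i+\sum_{j\ne i}R_jh_j,\qquad q_i=h_i/A_i,\qquad N_{-i}=\sum_{j\ne i}N_j,\qquad M_{-i}=\sum_{j\ne i}M_j .
$$
Let $\hat z_i(u)$ and $\hat v_i(u)$ be the mean and covariance of the covariates, weighted by the terms of $A_i(u)$. Let $v=E\{Rh(Z-\bar z)^{\otimes2}\}/s$. Conditionally on all variables of patient $i$, for $u\le\tau_n$,
$$
\|1/A_i\|_4\lesssim n_u^{-1},\qquad\|A_i-ns\|_4\lesssim n_u^{1/2},\qquad\|\hat z_i-\bar z\|_2+\|\hat v_i-v\|_2\lesssim n_u^{-1/2}. \tag{S4}
$$

For the first bound, $A_i\gtrsim1+X$ with $X$ binomial$(n-1,S(u))$, and $E\{(X+1)\cdots(X+4)\}^{-1}\le n_u^{-4}$. The second is the fourth-moment bound for a sum of bounded independent variables with variances $\lesssim S(u)$. The same bound applies to $A_i(\hat z_i-\bar z)$ and to its analogue for second moments. The third bound then follows from the Cauchy–Schwarz inequality. For $u>\tau_n$, the differences in the third bound are bounded by a constant.

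*Step 2: the regression coefficient.* This step is a quantitative form of the argument of Andersen and Gill (1982). The normalized partial likelihood score at $\beta_0$ is
$$
\mathbb P_n\ell-n^{-1}\sum_i\int_0^\tau(\hat z_i-\bar z)\,dM_i .
$$
By (S4) and the substitution $x=S(u)$, the second term has second moment
$$
\lesssim n^{-1}\int_0^1\min\{1,(nx)^{-1}\}\,dx\lesssim n^{-2}\log n .
$$
The observed information is $n^{-1}\sum_i\int\hat v_i\,dN_i$. Its mean distance from $\mathbb P_n\int v\,dN$ is $\lesssim\int_0^1(nx)^{-1/2}dx\lesssim n^{-1/2}$. The variable $\int v\,dN$ is bounded and has mean $\mathcal I$. So the observed information is $\mathcal I+O_p(n^{-1/2})$.

The normalized log partial likelihood is concave and has bounded third derivatives. Hence its maximizer exists and is unique with probability tending to one, and
$$
\hat\beta-\beta_0=\mathcal I^{-1}\mathbb P_n\ell+O_p(n^{-1}\log n)=O_p(n^{-1/2}). \tag{S5}
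$$

*Step 3: the Breslow weights.* In Steps 3–5, fix $t\in\mathcal T$ with $t\le\tau_n$. By (S2), $1/n_t\le2d$. We ignore the null events $\{C_i=t\}$.

Let $H_i(\beta)$ be the fitted cumulative hazard of patient $i$ at $t$, computed with $\beta$ in place of $\hat\beta$. On $\{w_i>0\}$ we have $H_i(\beta_0)=\int_0^tq_i\,dN_{-i}$. Define
$$
\Delta_i=\int_0^tq_i\,dN_{-i}-\int_0^th_i\,d\Lambda_0=\int_0^tq_i\,dM_{-i}-\int_0^tq_ih_i\,d\Lambda_0,\qquad
\eta_i=\int_0^t\frac{h_i}{ns}\,dM_{-i}.
$$
At $\beta_0$, the weights in (1) are proportional to $w_ie^{\Delta_i}$. Write $E_i$ for expectation given all variables of patient $i$.

Since $e^q(1-q)\le1$, we have $(e^{q_i}-1)(A_i-h_i)\le h_i$. Therefore
$$
e^{\Delta_i}\le\exp\Big\{\int_0^tq_i\,dN_{-i}-\int_0^t(e^{q_i}-1)(A_i-h_i)\,d\Lambda_0\Big\}.
$$
The right side is the stochastic exponential of $\int(e^{q_i}-1)\,dM_{-i}$, a nonnegative local martingale. So $E_ie^{\Delta_i}\le1$. By (S3) and (S4),
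$$
E_i|e^{\Delta_i}-1-\Delta_i|=E_i(e^{\Delta_i}-1-\Delta_i)\le-E_i\Delta_i=E_i\int_0^tq_ih_i\,d\Lambda_0\lesssim n_t^{-1}.
$$
The martingale part of $\Delta_i-\eta_i$ has conditional second moment
$$
\lesssim\int_0^tn_u^{-2}\,E_i\{(A_i-ns)^2/A_i\}\,d\Lambda_0\lesssim n_t^{-2}.
$$
Together with (S3), these bounds give
$$
E_i|e^{\Delta_i}-1-\eta_i|\lesssim n_t^{-1},\qquad E_i\eta_i^2\lesssim n_t^{-1}. \tag{S6}
$$

*Step 4: the estimator at $\beta_0$.* Let $f$ be a function of $(Y,Z)$ with $|f|\le1$. Put
$$
T(f)=\mathbb P_n(we^\Delta f),\qquad g^f=\int_0^t\frac{E\{fh(u)\}}{s(u)}\,dM(u).
$$
We claim that
$$
E|T(f)-\mathbb P_n(wf+g^f)|\lesssim d. \tag{S7}
$$

By (S2) and (S6), $T(f)-\mathbb P_n(wf)$ is within $O(d)$ in mean of
$$
\mathbb P_n(\bar wf\eta)=n^{-2}\sum_{i\ne j}k_{ij},\qquad k_{ij}=\bar w_if_i\int_0^t\frac{h_i}s\,dM_j .
$$
We have $E_ik_{ij}=0$ and $Ek_{ij}^2\lesssim nd/S(t)$. Also $E_jk_{ij}=\bar g_j$, where $\bar g=\int_0^tE\{\bar wfh(u)\}s(u)^{-1}dM(u)$. The kernel $k_{ij}-\bar g_j$ has mean zero given either patient. Hence
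$$
E\Big\{n^{-2}\sum_{i\ne j}(k_{ij}-\bar g_j)\Big\}^2\le2n^{-2}Ek_{12}^2\lesssim d/n_t\lesssim d^2 .
$$
Finally, $E\{wfh(u)\}=E\{fh(u)\}$, so (S2) and (S3) give
$$
\|\mathbb P_n\{(1-n^{-1})\bar g-g^f\}\|_2\lesssim(d+n^{-1})n_t^{-1/2}\lesssim d .
$$
This proves (S7). Since $E(\mathbb P_ng^f)^2\lesssim n_t^{-1}$, it also shows that $T(f)-Ef$ is $d$-small.

Let $F(\beta)$ be $\hat p_G(t)$ computed at $\beta$, and put $D=F(\beta_0)-p_G(t)$. Then $DT(1)=T(U)$, including when there is no reading at $t$. Lemma 2 and (S7) give
$$
ED^2\lesssim d,\qquad E|D-\mathbb P_n(wU+g^U)|\lesssim d. \tag{S8}
$$

*Step 5: dependence on $\beta$.* Suppose that $w_i>0$ and $\|\beta-\beta_0\|\le1$. A discharge from a risk set of size $k$ contributes $O(1/k)$ to each of the first two derivatives of $H_i$. Both are therefore $O(\log n)$. Differentiating the weighted mean $F$ twice gives $\|\nabla^2F(\beta)\|\lesssim\log^2n$. By (S3), $\|J(t)\|$ and $\|\gamma(t)\|$ are also $O(\log n)$.

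At $\beta_0$ and on $\{w_i>0\}$, we have $\nabla H_i=\int_0^t(Z_i-\hat z_i)q_i\,dN_{-i}$. Hence
$$
\nabla H_i-J_i=\int_0^t(Z_i-\hat z_i)q_i\,dM_{-i}-\int_0^t(Z_i-\hat z_i)q_ih_i\,d\Lambda_0+\int_0^t(\bar z-\hat z_i)h_i\,d\Lambda_0 .
$$
By (S3) and (S4), $E_i\|\nabla H_i-J_i\|\lesssim n_t^{-1/2}$.

Let $\langle\cdot\rangle$ denote the mean with weights $w_ie^{\Delta_i}$, taken as zero if there is no reading. Then $\nabla F(\beta_0)=\langle(U-D)\nabla H\rangle$, and so
$$
\begin{aligned}
\nabla F(\beta_0)-\gamma={}&-D\langle\nabla H\rangle+\{1-T(1)\}\langle U\nabla H\rangle+\mathbb P_n\{w(e^\Delta-1)U\nabla H\}\\
&+\mathbb P_n\{wU(\nabla H-J)\}+(\mathbb P_n-E)(wUJ).
\end{aligned}
$$
By the preceding bounds, each term has expected norm $\lesssim d^{1/2}\log n$.

On $\{\|\hat\beta-\beta_0\|\le1\}$, Taylor's theorem bounds $|\hat p_G(t)-p_G(t)-\mathbb P_n\phi(t)|$ by a constant times
$$
\begin{aligned}
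&|D-\mathbb P_n(wU+g^U)|+\|\hat\beta-\beta_0\|\,\|\nabla F(\beta_0)-\gamma\|\\
&\qquad+\|\hat\beta-\beta_0-\mathcal I^{-1}\mathbb P_n\ell\|\log n+\|\hat\beta-\beta_0\|^2\log^2n .
\end{aligned}
$$
Integrate over $t\le\tau_n$. Use (S5), (S8), Markov's inequality and $(d/n)^{1/2}\log n\le d+n^{-1}\log^2n$. For $t>\tau_n$, (S2) gives $|\hat p_G(t)-p_G(t)|\le1\le2d_n(t)$. This proves (4).

*Step 6: the linear term.* By Fubini's theorem,
$$
\varphi_n=X_n+\int_0^{\tau_n}a_n\,dM+\Gamma_n^\top\mathcal I^{-1}\ell, \tag{S9}
$$
where
$$
X_n=\int_{t\le\tau_n}wU\,d\nu,\qquad a_n(u)=\int_{u\le t\le\tau_n}\frac{E\{U(t)h(u)\}}{s(u)}\,\nu(dt),\qquad\Gamma_n=\int_{t\le\tau_n}\gamma\,d\nu .
$$
All three terms have mean zero, and $|X_n|\le L$.

For $X\ge0$, put $X^\#(u)=E(X\mid C\ge u)$. Let $|\cdot|_q$ be the $L^q$ norm on $[0,\tau_n]$ for the sub-probability measure $s\,d\Lambda_0=-dS$. A reading at $t\ge u$ requires $C\ge u$, so
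$$
\nu\{t\ge u\}=E\int_{t\ge u}w\,d\nu\le S(u)L^\#(u).
$$
Consequently $|a_n|\lesssim L^\#$ and
$$
\|\Gamma_n\|\lesssim\int_{t\le\tau_n}\Lambda_0\,d\nu\le\int_0^{\tau_n}\nu\{t\ge u\}\,d\Lambda_0(u)\lesssim|L^\#|_2 .
$$

Now $X^\#(u)$ is at most the average over $[0,S(u)]$ of the decreasing rearrangement of $X$. It is also at most $EX/S(u)$. Hardy's inequality and direct integration give, respectively,
$$
|X^\#|_q\le\frac q{q-1}\|X\|_q\quad(q>1),\qquad|X^\#|_2\le n^{1/2}EX. \tag{S10}
$$
Apply the first bound to $L\wedge\lambda$ and the second to $(L-\lambda)_+$. This yields $|L^\#|_2\le2n^{1/2}r_n(L)$. By (S1) and the martingale isometry, $E|\mathbb P_n\varphi_n|\lesssim r_n(L)$. Since $n^{-1}\log^2n\lesssim r_n(L)$, (5) follows from (4). The last claim of the theorem is in Lemma 1. ∎

### A.3 Proof of Theorem 2 under (A2)

(i) Condition (6) holds with $\lambda_n=n^{1/4}$. So $b_n=o(n^{-1/2})$, by assumption or by Lemma 1, and (4) gives $\hat\mu_W-\mu_W=\mathbb P_n\varphi_n+o_p(n^{-1/2})$.

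By (A1), each $t\in\mathcal T$ is eventually at most $\tau_n$. By Step 6, $L^\#$ is square integrable for $-dS$ on $[0,\tau]$, and $\int\Lambda_0\,d\nu<\infty$. Dominated convergence in each term of (S9) shows that $\varphi_n$ converges in mean square to some $\varphi$. Hence $n^{1/2}\mathbb P_n(\varphi_n-\varphi)\to_p0$, and the central limit theorem applies.

(ii) By Lemma 1 and $\|L\|_2\ge1$, the remainder in (4) is $o_p(n^{-1/2}\sigma_n)$. Put $L'=L\wedge\lambda_n$ and $L''=L-L'$. Split $X_n$ in the proportion $L':L''$ and center both parts. Split $a_n$ in the proportion $L'^\#:L''^\#$. Assign the last term of (S9) to the first part. This writes $\varphi_n=\varphi_n'+\varphi_n''$ with both parts centered.

By (S10), $\|\varphi_n''\|_2\lesssim\|L''\|_2=o(\sigma_n)$. Since $N$ has at most one jump, the Burkholder–Davis–Gundy inequality gives $E(\int a\,dM)^4\lesssim E\int a^4dN$ for predictable $a$. With (S10) for $q=4$, we obtain
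$$
E\varphi_n'^4\lesssim EL'^4+\|L\|_2^4\le\lambda_n^2\|L\|_2^2+\|L\|_2^4=o(n\sigma_n^4).
$$
Lyapunov's theorem completes the proof. ∎

### A.4 Proofs of Theorems 1 and 2(i) under (A2′)

Put $f_n(z,t)=n^{1/2}\chi(z,t)^{-1}\log\{\Psi(z,t\mid\theta_0)/\Psi(z,t\mid\hat\theta)\}$. Then $\|f_n\|_\infty=O_p(1)$. The weights in (1) are proportional to $w_ie^{\Delta_i}$, where now $\Delta_i=n^{-1/2}\chi_if_n(Z_i,t)$ and $\chi_i=\chi(Z_i,t)$.

Let $\langle\cdot\rangle$ denote the mean with weights $w_i(t)$. Put $\check p(t)=\langle V\rangle$, or $1/2$ if there is no reading. By Lemma 2,
$$
E|\check p-p_G-\mathbb P_n(wU)|\lesssim d_n(t).
$$
Let $\mathcal T_0=\{t:\mathbb P_nw(t)\ge1/2\}$. Since $\mathbb P_nw-1$ is $d$-small, $E\nu(\mathcal T\setminus\mathcal T_0)\lesssim b_n$. On $\mathcal T_0$, Taylor's theorem gives
$$
|\hat p_G-\check p-\langle(V-\check p)\Delta\rangle|\le\max_i\Delta_i^2 .
$$
For every $c$, we have $\max_i\chi_i^2\le c^2+\{\sum_i\chi_i^4I(\chi_i>c)\}^{1/2}$. So $E\int\max_i\chi_i^2\,d\nu=o(n^{1/2})$, and $\int\max_i\Delta_i^2\,d\nu=o_p(n^{-1/2})$.

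For bounded measurable $f(z,t)$, define
$$
\mathcal L_nf=\int_{\mathcal T_0}\langle(V-\check p)\chi f\rangle\,d\nu,\qquad\mathcal Lf=\int E(wU\chi f)\,d\nu .
$$
The integrand of $\mathcal L_nf$ is bounded by $2\|f\|_\infty\mathbb P_n(w\chi)$, which converges in $L^1(\Pr\times\nu)$. Thus the operator norm of $\mathcal L_n$ is $O_p(1)$. For fixed $f$, the law of large numbers at almost every $t$ and uniform integrability give $\mathcal L_nf\to_p\mathcal Lf$.

A Donsker class of centered functions is totally bounded in $L^2$, and its empirical process is asymptotically equicontinuous (van der Vaart and Wellner, 2023, Section 2.1). So for each $\epsilon>0$ there is a finite measurable partition on whose cells $f_n$ oscillates by at most $\epsilon$, with limiting probability at least $1-\epsilon$. Approximating $f_n$ by a step function on this partition shows that $(\mathcal L_n-\mathcal L)f_n\to_p0$.

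Finally, $\mathcal Lf_n=n^{1/2}\mathbb P_n\zeta+o_p(1)$, where $\zeta(o)=\mathcal L\,\xi(\cdot,\cdot,o)$. This function is centered, and square integrable by Minkowski's inequality. We have shown that
$$
\hat\mu_W-\mu_W=\mathbb P_n\varphi+O_p(b_n)+o_p(n^{-1/2}),\qquad\varphi=\int wU\,d\nu+\zeta(O). \tag{S11}
$$
Both claims follow from (S1), Lemma 1 and the central limit theorem. ∎

When $\chi=1$ and $w$ is bounded, this proof uses (M1) and (M2) only through $Ew(t)=1$ and $E\{w(t)U(t)\}=0$. These are the two identities used by Yu et al. (2024), so their theorem is recovered under their pointwise assumptions.

### A.5 Proof of Theorem 3

We combine Le Cam's two-point method with a Baire category argument.

**Lemma 3.** *Fix a design and $\kappa\ge1$. Let $m(t,Z)\ge0$ be finite and measurable, and let $L^*\ge0$ be a function of $(\delta^*,Z,C)$. Suppose that $m(t,Z)\le L^*$ whenever $\delta(t)=1$, and that*
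$$
E\int_0^{L^*}\psi(x)\,dx\le\kappa E\int\psi\{m(t,Z)\}\,\nu(dt)\quad\text{for all nondecreasing }\psi\ge0. \tag{S12}
$$
*Then $\sup\Pr\{|\tilde\mu-\mu_W|\ge r_n(L^*)/(108\kappa)\}\ge1/4$ for every estimator. If $EL^{*2}=\infty$, no sequence of estimators has error $O_p(n^{-1/2})$ under every glucose law.*

*Proof.* Taking $\psi=1$ shows that $EL^*\le\kappa$. Let $k(t,Z)$ be the least integer $k\ge0$ with $m(t,Z)\le2^k$. For $\vartheta\in\Theta=[1/4,3/4]^{\{0,1,\dots\}}$, give each patient independent Bernoulli$(\vartheta_k)$ coins, independent of $(\delta^*,Z,C)$. Let $Y(t)$ equal a fixed value in $G$ if coin $k(t,Z)$ is one, and a fixed value outside $G$ otherwise. A patient's readings reveal only coins with $2^k\le\tilde L=\max(1,2L^*)$.

By continuity, choose $\lambda>1$ with
$$
nE\min(1,\tilde L^2/\lambda^2)=1/8 .
$$
Put $g_k=\min(1,2^k/\lambda)$. Compare $\vartheta$ with $\vartheta+\epsilon g$, where both lie in $\Theta$ and $0<\epsilon\le1/2$.

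Define squared Hellinger distance as one minus the affinity, so that it is subadditive over independent components. For coin $k$ it is at most $\epsilon^2g_k^2$. For one patient, given $(\delta^*,Z,C)$, it is therefore at most
$$
\min\Big(1,\ \epsilon^2\sum_{2^k\le\tilde L}4^k/\lambda^2\Big)\le\min(1,\tilde L^2/\lambda^2).
$$
For the sample it is at most $1/8$. So the total variation distance is at most $1/2$.

The two values of $\mu_W$ differ by $\epsilon\Sigma$, where $\Sigma=E\int g_{k(t,Z)}\,d\nu\ge1/\lambda$. Apply (S12) with $\psi(x)=\min(1,x/\lambda)$ to get
$$
\kappa\Sigma\ge E(L^*-\lambda)_++E(L^*\wedge\lambda)^2/(2\lambda).
$$
By the choice of $\lambda$,
$$
\lambda^2/(8n)=E(\tilde L\wedge\lambda)^2\le1+4E(L^*\wedge\lambda)^2\le9\kappa\lambda\Sigma .
$$
It follows that
$$
r_n(L^*)\le\kappa\Sigma+\lambda/(8^{1/2}n)\le27\kappa\Sigma .
$$
Take $\vartheta\equiv1/4$ and $\epsilon=1/2$. The two means differ by at least $r_n(L^*)/(54\kappa)$. The two probabilities of an error of at least half this amount sum to at least $1/2$. This proves the first claim.

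For the second claim, give $\Theta$ the complete supremum metric. The mean TIR is continuous in $\vartheta$. For fixed $n$, the law of the data is continuous in total variation, because each patient reveals finitely many coins. By Fatou's lemma, the sets
$$
\Theta_A=\{\vartheta:\ \Pr\nolimits_\vartheta(n^{1/2}|\tilde\mu_n-\mu_W|>A)\le1/5\text{ for all }n\},\qquad A=1,2,\dots,
$$
are closed. If $\tilde\mu_n$ were root-n consistent at every $\vartheta$, they would cover $\Theta$. By Baire's theorem, one of them would contain a ball.

That ball contains, for some $\vartheta$ and $\epsilon>0$, all points $\vartheta+\epsilon g$ with $0\le g_k\le1$. The two-point comparison then forces $\epsilon r_n(L^*)/(27\kappa)\le2An^{-1/2}$ for all $n$. This contradicts $n^{1/2}r_n(L^*)\to\infty$. ∎

To prove Theorem 3, define a random measure $\omega$ on $\mathcal T$ and put
$$
\omega(dt)=\frac{I\{1/\pi(t)\le w^*\}}{\pi(t)}\,\nu(dt),\qquad L^*=\omega(\mathcal T),\qquad m(t,Z)=\int\frac{I\{\pi(u)\ge\pi(t)\}}{\pi(u)}\,\nu(du).
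$$
Then $m(t,Z)\le1/\pi(t)<\infty$. If $\delta(t)=1$, then $1/\pi(t)\le w^*$. Hence $L\le L^*$, and $m(t,Z)\le L^*$ at every observed time.

For $\omega$-almost every $t$, we have $m(t,Z)=\omega\{u:\pi(u)\ge\pi(t)\}$. So $\omega\{m\le x\}\le x$ for all $x\ge0$, and therefore $\int_0^{L^*}\psi\le\int\psi(m)\,d\omega$. By (A3), $E\{\omega(dt)\mid Z\}\le\kappa\,\nu(dt)$. This proves (S12).

Since $r_n(L)\le r_n(L^*)$, Lemma 3 gives the lower bound and shows that (c) implies (a). Theorem 2(i) shows that (a) implies (b), and (b) clearly implies (c). ∎

### A.6 Proof of Theorem 4

(i) By (M1), (M2) and (3), $E(L^\circ_j-L^\circ_{j-1}\mid Y,Z)=\nu_j$. So $\hat\mu_W^\circ$ is an unbiased average of terms in $[0,L^\circ]$, and (S1) gives the upper bound.

If $\delta(t_j)=1$, then $m_j\le L^\circ$. If $L^\circ_j>L^\circ_{j-1}$, then $L^\circ_j=m_j$. For nondecreasing $\psi\ge0$, it follows that
$$
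\int_0^{L^\circ}\psi(x)\,dx\le\sum_j(L^\circ_j-L^\circ_{j-1})\psi(m_j). \tag{S13}
$$
Taking expectations gives (S12) with $L^*=L^\circ$ and $\kappa=1$. Lemma 3 gives the lower bound.

(ii) The joint law of $C\wedge\tau$ and $(Y,Z)$ has density $\rho$ with respect to the product of their marginal laws. If $\rho\ge\rho_0$, then
$$
E\{V_i(t)/\rho_i\mid\mathcal G\}=p_G(t),\qquad E(\rho_i^{-2}\mid\mathcal G)\le1/\rho_0 .
$$
Patients are independent given $\mathcal G$, and the loads are functions of $\mathcal G$. At each time with a reading, $\mathbb P_n(\hat L_j-\hat L_{j-1})=\nu_j$. So for $\hat\rho=\rho$, the conditional bias is at most $\nu_0/2$ and the conditional variance is at most $\mathbb P_n\hat L^2/(n\rho_0)$. This gives the stated risk bound.

Since $\mathbb P_n\hat L=1-\nu_0$, estimating $\rho$ changes the estimator by at most $\max_i|\hat\rho_i^{-1}-\rho_i^{-1}|$. The same identity gives $\hat r\ge n^{-1/2}$. The $O_p(\hat r)$ claim follows.

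For the lower bound, fix $\mathcal G$. At the times with no reading, set $V=0$ under one glucose law and $V=1$ under the other. This separates the means by $\nu_0$ without changing the data, and suffices if there are no readings at all.

At the other times, use independent coins as in Lemma 3, indexed by the least $k\in\mathbb Z$ with $\hat m_j\le2^k$. Put $\lambda^2=32\,n\mathbb P_n\hat L^2$, so that $2^k<\lambda$ for every coin used. Compare the success probabilities $1/4$ and $1/4+2^k/(2\lambda)$.

A patient reveals only coins with $2^k\le2\hat L$. So the conditional squared Hellinger distance is at most $4n\mathbb P_n\hat L^2/\lambda^2=1/8$. The sample version of (S13) with $\psi(x)=x$ gives $\sum_j\nu_j\hat m_j\ge\mathbb P_n\hat L^2/2$, the sum being over times with a reading. The two means therefore differ by at least
$$
\nu_0+\mathbb P_n\hat L^2/(4\lambda)\ge\hat r/23 .
$$
The two-point argument completes the proof. ∎
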